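# A half-dimension law for the window size in stochastic nlTGCR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method nlTGCR($m$) stores $m$ pairs of vectors, but truncated Gram–Schmidt makes each pair depend on all earlier Jacobians. This paper asks whether that dependence fades in the stochastic version of the method. For rank-one Gaussian samples in $\mathbb R^n$, it fades exactly when $2m<n$, whatever the covariance. The amplification of old errors then follows an inverse chi-square law with $n-2m$ degrees of freedom. We prove that the iterates diverge superexponentially when $2m>n$, and that this threshold is asymptotically sharp for well-conditioned problems. For least squares, divergence also occurs when the numerical rank of the data is at most $2m$, so even nlTGCR(1) can diverge.

**Keywords.** Nonlinear acceleration, Truncated GCR, Truncated Gram–Schmidt, Randomized Kaczmarz, Random recurrences

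**AMS subject classifications.** 65F10, 65F25, 68W20, 60B20

## 1. Introduction

The nlTGCR($m$) method of He, Tang, Zhao, Saad, and Xi [1] solves
$$f(x)=0,\qquad f:\mathbb R^n\to\mathbb R^n,$$
using $m$ search directions $P_j$ and orthonormal vectors $V_j\approx J(x_j)P_j$, where $J$ is the Jacobian. Each new direction is combined with the $m$ previous ones, which were themselves combined with older ones. Thus, discarding a pair does not remove its influence. The question matters most in the stochastic version of the method, where every pair comes from a different objective function: *for which window sizes does the method forget the old ones?*

Existing analyses do not answer this. The main convergence theorem in [1] assumes a bound involving the mismatch $J(x_j)P_j-V_j$, and the stochastic theory is left for future work. The stochastic theorem in the precursor [2] assumes that a linear residual test holds at every step. The article [3] removes the exact line search from the deterministic theory. The closest work is [4], which bounds the same recurrence in the worst case for a variant of Anderson acceleration, and restarts when the bound becomes large.

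We answer the question for single-sample gradients with Gaussian data and for gradients estimated along Gaussian directions. There are three results.

- The amplification of old errors has a limit law, given explicitly, if and only if $2m<n$. The threshold does not depend on the covariance (Theorem 3.4).
- The iterates diverge like $e^{ck^2}$ or faster when $2m>n$ (Theorem 4.1). In high dimension, windows below the threshold inherit the convergence of the method without memory (Theorems 4.3 and 4.4). No assumption is made on the mismatch.
- Small windows are affected too. On noise-free least-squares problems, nlTGCR($m$) diverges if the data lie close enough to a subspace of dimension $2m$ (Theorem 4.5).

Our problem amounts to inverting a random banded triangular matrix with dependent entries. Exponential growth for full triangular matrices with independent entries was established in [5]. Heavy-tailed limits of random affine recurrences go back to Kesten [6]. Explicit inverse gamma and inverse Wishart limits are known for other recurrences [7, 8, 9], and the simplest case of our law ($m=1$, identity covariance) is a beta–gamma identity of the type used in [7]. The new ingredient is a decoupling that makes the recurrence solvable for every window and covariance.

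## 2. Background: stochastic nlTGCR with rank-one samples

**Notation.** Throughout, $n\ge3$, $1\le m<n$, and
$$\nu=n-m,\qquad d=n-2m .$$
We set $P_j=[p_{j-m+1},\dots,p_j]$ and $V_j=[v_{j-m+1},\dots,v_j]$, omitting negative indices. The symbol $\|\cdot\|$ is the Euclidean or operator norm. The letters $Z$ and $\chi_k$ denote independent standard normal and chi variables. The positive constants $c,C$ may change from line to line.

### 2.1. The algorithm

At step $j$ a function $f_j$ with Jacobian $J_j$ is sampled. The stochastic version of [1, Algorithm 3.2], without line search, gradient normalization or restart, proceeds as follows.

1. $r_j:=-f_j(x_j)$; $\;p:=r_j$; $\;v:=J_j(x_j)r_j$.
2. $\beta:=V_{j-1}^Tv$; $\;p:=p-P_{j-1}\beta$; $\;v:=v-V_{j-1}\beta$.
3. $p_j:=p/\|v\|$; $\;v_j:=v/\|v\|$.
4. $x_{j+1}:=x_j+P_jV_j^Tr_j$.

### 2.2. Two sampling models

Let $a_0,a_1,\dots$ be independent $N(0,\Sigma)$ vectors, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. We take $f_j(x)=\psi_j(x)a_j$ in one of two ways, with $0<\mu\le L$.

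- **Single samples:** $\psi_j(x)=\ell'(a_j^T(x-x_*))$, where $\ell\in C^2$, $\ell'(0)=0$ and $\mu\le\ell''\le L$. The case $\ell(t)=t^2/2$ is called *least squares*.
- **Random directions** [10]: $\psi_j(x)=a_j^T\nabla\phi(x)$, where $\phi\in C^2$ has minimizer $x_*$ and $\mu I\preceq\nabla^2\phi\preceq LI$.

Put $e_j=x_j-x_*$, assume $e_0\neq0$, and let $\mathcal F_j=\sigma(a_0,\dots,a_j)$. In both models $J_j(x_j)a_j=c_ja_j$, and
$$\mu\|a_j\|^2\le c_j\le L\|a_j\|^2,\qquad \mu\|e_j\|\,|a_j^Tu|\le|\psi_j(x_j)|\le L\|e_j\|\,|a_j^Tu| \tag{2.1}$$
for an $\mathcal F_{j-1}$-measurable unit vector $u$. Changing the common sign of $(p_j,v_j)$ has no effect on the iterates, so we may write Lines 1–3 as
$$h_jv_j=a_j-V_{j-1}\beta_j,\qquad h_jp_j=a_j/c_j-P_{j-1}\beta_j,\qquad \beta_j=V_{j-1}^Ta_j,\quad h_j>0. \tag{2.2}$$

**Proposition 2.1.** *Let $\delta_j=-\psi_j(x_j)a_j/c_j$. Then $x_{j+1}=x_j+\delta_j$ for $j<m$, and for $j\ge m$,*
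$$x_{j+1}=x_j+\delta_j+\gamma_jp_{j-m},\qquad \gamma_j=\psi_j(x_j)\,a_j^Tv_{j-m}. \tag{2.3}$$
*Almost surely (a.s.), there is no breakdown and no $e_j$ vanishes.*

*Proof.* By (2.2), $P_jV_j^Ta_j=a_j/c_j-(a_j^Tv_{j-m})p_{j-m}$, the last term being absent if $j<m$. This gives the formulas. If $e_j\ne0$, then $\psi_j(x_j)\neq0$ and $h_j>0$ a.s. Finally, $e_{j+1}=0$ would put $a_j$ in $\operatorname{Span}\{e_j,p_{j-m}\}$, which has probability zero. ∎

The *memoryless step* $\delta_j$ is a Newton step along $a_j$. For least squares it is a randomized Kaczmarz step [11].

We write $\overline X=\limsup_k k^{-1}\sum_{j<k}X_j$. The following fact is the martingale strong law [12], applied to each residue class modulo $T+1$.

**(LLN)** If $X_j$ is $\mathcal F_{j+T}$-measurable for a fixed $T$, and bounded in $L^s$ for some $s>1$, then $k^{-1}\sum_{j<k}(X_j-\mathbb E[X_j\mid\mathcal F_{j-1}])\to0$ a.s.

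## 3. The truncated Gram–Schmidt recurrence

Each coordinate of the two recurrences in (2.2) has the form
$$h_j\xi_j=b_j-(\xi_{j-m},\dots,\xi_{j-1})\beta_j \tag{3.1}$$
with scalar inputs $b_j$. Write the solution as $\xi_k=\sum_{i\le k}t_{ik}b_i$. For any matrix $J$ we then have
$$p_k=\sum_{i\le k}t_{ik}\,a_i/c_i,\qquad Jp_k-v_k=\sum_{i\le k}t_{ik}\,(J/c_i-I)a_i .$$
Thus $t_{ik}$ measures how the error in sample $i$ reaches pair $k$. We define the *amplification factors*
$$\Gamma_k=\sum_{i\le k}t_{ik}^2,\qquad \Gamma_{j,k}=\sum_{j<i\le k}t_{ik}^2 .$$

### 3.1. Decoupling the frames from the coefficients

Let $\langle x,y\rangle=x^T\Sigma^{-1}y$ and $|x|=\langle x,x\rangle^{1/2}$. In this inner product $a_j$ is a standard Gaussian vector. For $j\ge m$, put $\mathcal L_j=\operatorname{Span}\{V_j\}$ and $\mathcal L_j^+=\mathcal L_{j-1}+\mathcal L_j$, and decompose
$$a_j=g_j+\rho_jq_j,\qquad g_j\in\mathcal L_{j-1},\quad \langle q_j,\mathcal L_{j-1}\rangle=0,\quad |q_j|=1,\quad\rho_j>0 .$$
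For $j\ge m-1$, let $\mathcal G_j$ be generated by $\mathcal F_j$ and all the future vectors $q_i$.

**Proposition 3.1.** *All the vectors $v_i$ are $\mathcal G_{m-1}$-measurable. Given $\mathcal G_j$, the variables $g_i,\rho_i$, $i>j$, are independent, $g_i$ is standard Gaussian on $\mathcal L_{i-1}$, and $\rho_i\sim\chi_\nu$.*

*Proof.* Given $\mathcal F_{i-1}$, the variables $g_i,\rho_i,q_i$ are independent, and $g_i,\rho_i$ have the stated laws. The law of $q_i$ depends only on $V_{i-1}$. Moreover, $v_i$ is the normalized Euclidean projection of $q_i$ onto $\mathcal L_{i-1}^\perp$, so $V_i$ is a function of $(V_{i-1},q_i)$. Hence the $q_i$ and $V_i$ can be generated first, and the $g_i,\rho_i$ independently afterwards. ∎

Represent a solution of (3.1) by the vector $\eta_j\in\mathcal L_j$ with $\langle\eta_j,v_i\rangle=\xi_i$ for $j-m<i\le j$. Its norm $|\eta_j|$ is equivalent to $\|(\xi_{j-m+1},\dots,\xi_j)\|$, with constants depending only on $\Sigma$. Define $\eta_j^+\in\mathcal L_j^+$ in the same way from $m+1$ entries. Equation (3.1) says that $\langle\eta_j^+,a_j\rangle=b_j$. Therefore
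$$\eta_j^+=\eta_{j-1}+\frac{b_j-\langle g_j,\eta_{j-1}\rangle}{\rho_j}\,q_j,\qquad \eta_j=\Pi_j\eta_j^+, \tag{3.2}$$
where $\Pi_j$ is the $\langle\cdot,\cdot\rangle$-orthogonal projector onto $\mathcal L_j$. We denote by $\Phi_{k,j}$ the linear map $\eta_j\mapsto\eta_k$ for zero inputs.

In the rest of Section 3, probabilities are conditional on $\mathcal G_j$, where $j\ge m-1$ is the starting time. Constants may depend on $n,m,\Sigma$, but *all estimates are uniform in $j$ and in the frames $V_i$*.

### 3.2. An invariant measure

Take independent $N(0,\sigma^2)$ inputs, independent of the data, with $\sigma\ge0$. Given $\eta_{i-1}$, Equation (3.2) shows that
$$\xi_i\sim\langle\eta_{i-1},v_i\rangle+\langle q_i,v_i\rangle\,(\sigma^2+|\eta_{i-1}|^2)^{1/2}\,Z/\chi_\nu . \tag{3.3}$$
Here $|\langle q_i,v_i\rangle|$ is the $|\cdot|$-distance from $v_i$ to $\mathcal L_{i-1}$. The Euclidean distance is $1$, so this number lies in $[\lambda_1^{-1/2},\lambda_n^{-1/2}]$.

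**Proposition 3.2.** *Each step (3.2) carries the measure*
$$\pi_\sigma(d\eta)=(\sigma^2+|\eta|^2)^{-\nu/2}\,d\eta$$
*on $\mathcal L_{j-1}$ to the same measure on $\mathcal L_j$. Here $d\eta$ is the volume defined by $|\cdot|$.*

*Proof.* Put $S=\sigma^2+|\eta_{j-1}|^2$. The coefficient $y$ of $q_j$ in (3.2) has the Student density
$$c_\nu S^{\nu/2}(S+y^2)^{-(\nu+1)/2},\qquad c_\nu^{-1}=\int_{\mathbb R}(1+y^2)^{-(\nu+1)/2}dy .$$
Multiplying by $S^{-\nu/2}$ gives the measure $c_\nu(\sigma^2+|\eta^+|^2)^{-(\nu+1)/2}d\eta^+$ on $\mathcal L_j^+$. This measure is rotation invariant. Its projection onto $\mathcal L_j$ is therefore the same as its projection onto $\mathcal L_{j-1}$, namely $\pi_\sigma$. ∎

The measure $\pi_1$ lives in dimension $m$ and decays like $|\eta|^{-(n-m)}$. It is finite exactly when $n-m>m$, which is the source of the threshold.

**Lemma 3.3.** *Let $X_N=\log|\Phi_{j+N,j}\eta|$. Uniformly in the unit vector $\eta\in\mathcal L_j$:*

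1. *$\mathbb EX_N^2\le C_N$, and $\mathbb P(|X_N|\le R)\to0$ as $N\to\infty$ for each $R$;*
2. *if $0<s<d$, then $\mathbb E\|\Phi_{j+N,j}\|^s\le Ce^{-cN}$;*
3. *if $d<0$, then $\mathbb EX_N\to\infty$.*

*Proof.* Use (3.3) with $\sigma=0$. We have $c|\xi_{j+1}|\le|\eta_{j+1}|\le|\eta_{j+1}^+|$. The variable $\xi_{j+1}$ has a bounded density, and $|\eta_{j+1}^+|^2\sim1+Z^2/\chi_\nu^2$. This bounds $\mathbb EX_1^2$, and hence $\mathbb EX_N^2$.

With probability at least $c$, we have $\xi_{j+1}\in[1,2]$. This entry stays in the window while $\xi_{j+2},\dots,\xi_{j+m+1}$ are generated. By (3.3), their joint density is thus bounded below on any fixed compact set. The law of $\Phi_{j+m+1,j}\eta$ therefore dominates $c$ times the law of $e^U\eta'$, where $U$ is uniform on $[0,1]$ and $\eta'$ is an independent uniform unit vector.

We can now simulate each block of $m+1$ steps by tossing a coin with success probability $c$. On success, the direction is reset uniformly and the log-norm increases by an independent $U$. Given the coins, $X_N$ is the sum of these $U$'s and an independent term. The number of successes tends to infinity, which proves Property (1). Two copies driven by the same coins can be given the same direction from the first success onwards. Hence $\mathbb EX_N$ varies by at most $C$ as $\eta$ varies.

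In polar coordinates, $\pi_0$ is a multiple of $r^{-d-1}dr$ times the uniform law. Evaluating Proposition 3.2 on the annulus $1\le|\eta|\le2$ gives
$$\mathbb E\,e^{dX_N}=1\qquad\text{for uniformly distributed }\eta. \tag{3.4}$$
If $0<s<d$, it follows that
$$\mathbb Ee^{sX_N}\le e^{-sR}+e^{sR}\,\mathbb P(|X_N|\le R)+e^{-(d-s)R},$$
so $\mathbb Ee^{sX_N}\to0$. Also $\|\Phi\|^s$ is at most $C$ times the average of $|\Phi\eta|^s$ over unit vectors. Thus $\mathbb E\|\Phi_{j+N,j}\|^s$ is bounded, and is at most $1/2$ for some $N$. Independence of successive blocks yields Property (2).

If $d<0$, then (3.4) gives $\mathbb E\max(-X_N,0)\le1$ and $\mathbb P(X_N<-R)\le e^{-R}$. With Property (1), this shows that $\mathbb EX_N\to\infty$ for uniform $\eta$, and hence for every $\eta$. ∎

### 3.3. The law of the amplification factor

**Theorem 3.4.** *For every $\Sigma$, as $k\to\infty$:*

1. *if $2m<n$, then $v_k^T\Sigma^{-1}v_k/\Gamma_k$ converges in law to $\chi^2_{n-2m}$;*
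2. *if $2m\ge n$, then $\Gamma_k\to\infty$ in probability.*

*The same holds for $\Gamma_{j,k}$ as $k-j\to\infty$, conditionally on $\mathcal G_j$ and uniformly.*

*Proof.* Use standard normal inputs. Given the data, $\xi_k$ is $N(0,\Gamma_k)$. If we start from $\eta_j=0$ instead, it is $N(0,\Gamma_{j,k})$.

(1) After normalization, $\pi_1$ is the law of a standard Gaussian vector divided by an independent $\chi_d$. Start a second solution $\tilde\eta$ from this law, with the same inputs. By Proposition 3.2, $\langle\tilde\eta_k,v_k\rangle/|v_k|\sim Z/\chi_d$ for all $k$. By Lemma 3.3(2), $\tilde\eta_k-\eta_k\to0$ in probability. Taking characteristic functions gives
$$\mathbb E\exp\big(-t^2\Gamma_k/(2|v_k|^2)\big)\to\mathbb E\exp\big(-t^2/(2\chi_d^2)\big).$$
The continuity theorem for Laplace transforms proves the claim. For $\Gamma_{j,k}$ the argument is the same, and all its estimates are uniform.

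(2) Since $\Gamma_k\ge\Gamma_{j,k}$, it suffices to start from $\eta_j=0$. By (3.3), the vector $\zeta=\eta_{j+m}$ is uniformly tight and has a bounded density. Write $\eta_k=\Phi\zeta+\zeta'$, where $\Phi=\Phi_{k,j+m}$ and $(\Phi,\zeta')$ is independent of $\zeta$. Fix $R$, take $M$ large, and split the event $|\eta_k|\le R$ into three parts.

- If $\|\Phi\|\ge M$, then $\zeta$ lies in a slab of width $2R/M$. This has small probability, uniformly in $k$.
- The probability that $1/M<\|\Phi\|<M$ tends to zero. This follows from Lemma 3.3(1), because $|\Phi\eta|\ge\|\Phi\|/2$ for a fixed fraction of unit vectors $\eta$.
- If $\|\Phi\|\le1/M$, discard the unlikely event $|\zeta|>M$. Then $\eta\mapsto\Phi\eta+\zeta'$ maps the ball $B_M$ into $B_{R+2}$. By Proposition 3.2, this has probability at most $\pi_1(B_{R+2})/\pi_1(B_M)$, which is small because $\pi_1$ has infinite mass.

Hence $|\eta_k|\to\infty$ in probability. By (3.3), $\xi_{k+1}$ has conditional density at most $C/|\eta_k|$. So $|\xi_{k+1}|\to\infty$ in probability, and therefore $\Gamma_{j,k+1}\to\infty$ in probability. ∎

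## 4. Convergence and divergence of the iterates

### 4.1. Long windows

**Theorem 4.1.** *In both models, and for every $\Sigma$:*

1. *if $0<s<\min\{n-2m,\,n/2\}$, then $\sup_k\mathbb E\|p_k\|^s<\infty$;*
2. *if $2m>n$, there is $c>0$ such that a.s., for all large $k$,*
$$\|p_k\|\ge e^{ck},\qquad \|x_k-x_*\|\ge e^{ck^2}.$$

*Proof.* Each coordinate of $p_k$ solves (3.1) with $|b_i|\le C/|a_i|$. By (3.2),
$$\eta_k=\Phi_{k,j}\eta_j+\sum_{j<i\le k}\Phi_{k,i}\zeta_i,\qquad |\zeta_i|\le C/(|a_i|\rho_i), \tag{4.1}$$
where $\zeta_i$ is $\mathcal F_i$-measurable. The variables $|a_i|\sim\chi_n$ and $\rho_i/|a_i|$ are independent. So the bound in (4.1) has moments of every order below $\min\{\nu,n/2\}$. The first $m$ directions have these moments too, because $\|p_i\|\le(1/c_i+\|P_{i-1}\|)\|a_i\|/h_i$. Property (1) follows from Lemma 3.3(2).

For Property (2), choose $N$ with $\mathbb EX_N\ge2$ in Lemma 3.3(3). Starting at time $j$, write (4.1) over blocks of length $N$ as $\eta^{(l)}=\Phi^{(l)}\eta^{(l-1)}+F_l$. Put
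$$S_l=\sum_{i\le l}\log\big(|\Phi^{(i)}\eta^{(i-1)}|/|\eta^{(i-1)}|\big),$$
using any unit vector in place of a vanishing $\eta^{(i-1)}$. The increments of $S_l$ have conditional mean at least $2$ and bounded second moments. Also $\mathbb E|F_l|^{1/2}\le C$. By the Hájek–Rényi–Chow and Markov inequalities, there is a constant $B$ such that, with conditional probability at least $1/2$,
$$S_l\ge l-B\quad\text{and}\quad|F_l|\le Be^{l/4}\qquad\text{for all }l\ge1 .$$
Suppose $|\eta_j|\ge Be^B$. On this event, induction gives $|\eta^{(l)}|\ge2^{-l}Be^{B+S_l}$. Indeed, the bound for $l-1$ implies
$$|\Phi^{(l)}\eta^{(l-1)}|\ge2^{1-l}Be^{B+S_l}\ge 2B(e/2)^l\ge2|F_l|.$$
In particular, $|\eta^{(l)}|\ge Be^{l/4}$.

Such a starting point is always within reach. If $\|P_j\|<R$, then (2.2) gives $\|p_{j+1}\|\ge1/c_{j+1}-R\ge R$ whenever $\|a_{j+1}\|^2\le1/(2LR)$. Consider the event that $\|P_{i+lN}\|\ge ce^{l/4}$ for some $i$ and all $l$. We have shown that its probability given $\mathcal F_j$ is bounded below uniformly in $j$. By Lévy's zero–one law, it has probability one.

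By the Borel–Cantelli lemma and (2.1), a.s. for all large $k$,
$$k^{-2}\le\|a_k\|\le k,\quad \|P_{k-1}\beta_k\|\ge k^{-2}\|P_{k-1}\|,\quad |\gamma_k|\ge\mu k^{-4}\|e_k\|.$$
Thus $\|p_k\|\ge k^{-3}\|P_{k-1}\|-k^4/\mu$, which extends the exponential growth to every large index. Finally, (2.3) gives
$$\|e_{k+1}\|/\|e_k\|\ge\mu k^{-4}\|p_{k-m}\|-1-L/\mu .$$
Multiplying these ratios completes the proof. ∎

The statements about $p_k$ use only the bounds on $c_j$. They therefore survive any step size rule and any normalization of the gradient.

### 4.2. Short windows and the connection to the memoryless method

We now assume that the memoryless step makes progress.

**Assumption 1:** There is a $C^2$ function $\Psi$ with minimum $0$ at $x_*$ and $\mu'I\preceq\nabla^2\Psi\preceq L'I$, $\mu'>0$, such that
$$\mathbb E[\Psi(x_j+\delta_j)\mid\mathcal F_{j-1}]\le(1-\alpha)\Psi(x_j).$$

In this subsection and Appendix A, constants depend only on $\mu,L,\mu',L'$, on positive upper and lower bounds for the eigenvalues of $\Sigma$, and on the margin $\varepsilon$ below. They do not depend on $n$ or $m$, and $n$ is assumed larger than such a constant.

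Assumption 1 holds with $\alpha\ge c/n$ in both models if the problem is quadratic or if $L<2\mu$. Take $\Psi=\frac12\|x-x_*\|^2$ for single samples and $\Psi=\phi-\phi(x_*)$ for random directions. In either case the step lowers $\Psi$ by at least $c\|e_j\|^2(a_j^Tu)^2/\|a_j\|^2$.

The mean field $\bar f(x)=\mathbb Ef_j(x)$ is $L\lambda_1$-Lipschitz and vanishes at $x_*$. Set $z_j=\bar f(x_j)/\|e_j\|$ and $\theta_j=z_j^Tv_{j-m}$.

**Proposition 4.2.** *Let Assumption 1 hold and $2m\le n-3$. Suppose that $\overline{\|p\|^2}\le\bar p^{\,2}$ a.s. for a number $\bar p\le n^{-3/4}$. Then a.s.*
$$\overline{\theta^2}\le Cn^{-1/2},\qquad \limsup_k k^{-1}\log\Psi(x_k)\le-\alpha+C\bar p\,n^{-1/4}.$$

*Proof.* By Theorem 4.1, $\|p_j\|^2$ is bounded in $L^{5/4}$, which justifies the uses of (LLN) below. Conditionally on $\mathcal F_{j-1}$, (2.1) gives
$$\mathbb E\|\delta_j\|^2\le C\|e_j\|^2/n,\quad \|\mathbb E\delta_j\|\le C\|e_j\|/n,\quad \mathbb E\gamma_j^4\le C\|e_j\|^4,\quad \mathbb E\gamma_j=\|e_j\|\theta_j. \tag{4.2}$$

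Let $T=\lceil\sqrt n\,\rceil$, condition on $\mathcal F_{i-1}$, and consider $i\le j<i+T$. Stop the iterates when they first leave the ball of radius $\|e_i\|$ around $x_i$. Split each $\delta_l$ in (2.3) into its conditional mean and a martingale difference. Since $\|z_j-z_i\|\le C\min\{1,\|x_j-x_i\|/\|e_i\|\}$, (4.2) yields
$$\mathbb E\|z_j-z_i\|^2\le C\Big(\frac Tn+T\sum_{l=i}^{i+T-1}\mathbb E\|p_{l-m}\|^2\Big).$$
The vectors $v_{i-m},\dots,v_{i-1}$ are orthonormal, so the corresponding terms $(z_i^Tv_l)^2$ sum to at most $C$. For $l\ge i$, (2.2) and $h_l\ge\lambda_n^{1/2}\rho_l$ give $\mathbb E(z_i^Tv_l)^2\le C/n$. Therefore
$$\mathbb E\sum_{j=i}^{i+T-1}\theta_j^2\le C\Big(1+T^2\sum_{l=i}^{i+T-1}\mathbb E\|p_{l-m}\|^2\Big).$$
Averaging over $i$ with (LLN) gives $T\,\overline{\theta^2}\le C(1+T^3\bar p^{\,2})\le C$.

Next, write $p=p_{j-m}$. Taylor's formula gives
$$\Psi(x_{j+1})\le\Psi(x_j+\delta_j)+\gamma_j\nabla\Psi(x_j)^Tp+L'|\gamma_j|\,\|\delta_j\|\,\|p\|+\tfrac12L'\gamma_j^2\|p\|^2 .$$
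By (4.2) and Assumption 1,
$$\mathbb E\big[\Psi(x_{j+1})/\Psi(x_j)\mid\mathcal F_{j-1}\big]\le1-\alpha+C\big(|\theta_j|+n^{-1/2}+\|p\|\big)\|p\| .$$
The result follows from $\log t\le t-1$, (LLN), and the Cauchy–Schwarz inequality. ∎

Lemma A.1 in Appendix A shows that $\bar p=Cn^{-1}\log^2n$ is admissible when $2m\le(1-\varepsilon)n$. This proves the following theorem.

**Theorem 4.3.** *Fix $\varepsilon\in(0,1)$ and let Assumption 1 hold. If $n\ge n_0$ and $2m\le(1-\varepsilon)n$, then a.s.*
$$\limsup_k k^{-1}\log\Psi(x_k)\le-\alpha+Cn^{-5/4}\log^2n .$$
*In particular, if $\alpha\ge c/n$, the method converges linearly from every starting point once $n$ is large.*

For isotropic least squares we can come within three dimensions of the threshold and find the rate itself.

**Theorem 4.4.** *There are absolute constants $n_0,C$ with the following property. For least squares with $\Sigma=I$, $n\ge n_0$ and $2m\le n-3$, a.s. every limit point of $k^{-1}\log\|e_k\|^2$ lies within $Cn^{-5/4}$ of $-1/n$.*

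*Proof.* Assumption 1 holds with $\alpha=1/n$. The vectors $w_j=p_j-v_j/(n-2)$ satisfy
$$h_jw_j=\big(\|a_j\|^{-2}-(n-2)^{-1}\big)a_j-[w_{j-m},\dots,w_{j-1}]\beta_j .$$
The scalar in parentheses has mean zero and variance $2/((n-2)^2(n-4))$. It is independent of $a_j/h_j$ and $\beta_j/h_j$. Hence
$$\mathbb E\big[\|w_j\|^2\mid\mathcal F_{j-1}\big]=\frac1{\nu-2}\Big(\frac2{(n-2)(n-4)}+\sum_{i=j-m}^{j-1}\|w_i\|^2\Big).$$
Summing over $j$ and using (LLN) gives $\overline{\|w\|^2}\le2/((n-2)(n-4)(d-2))$. So $\bar p=C/n$ is admissible in Proposition 4.2, which proves the upper bound.

For the lower bound, condition on $\mathcal F_{j-1}$ and put
$$e'=e_j+\delta_j,\qquad p=p_{j-m},\qquad \zeta=\gamma_jp^Te'/\|e'\|^2 .$$
Then $\|e_{j+1}\|\ge\|e'\|\,|1+\zeta|$. The ratio $\|e'\|^2/\|e_j\|^2$ has the Beta$(\frac{n-1}2,\frac12)$ law, so its logarithm has mean $-1/n+O(n^{-2})$. From (4.2) and the identity
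$$\big\|\,e'/\|e'\|^2-e_j/\|e_j\|^2\big\|=\|\delta_j\|/(\|e'\|\,\|e_j\|)$$
we obtain $|\mathbb E\zeta|\le C(|\theta_j|+n^{-1/2})\|p\|$ and $\mathbb E\zeta^2\le C\|p\|^2$.

Moreover, $\zeta$ is $\|a_j\|^2$ times a function of the direction of $a_j$. The density of $\log\|a_j\|^2$ is at most $C\sqrt n$, so $\mathbb P(|1+\zeta|<t)\le C\sqrt n\,t$. Now use
$$\log|1+\zeta|\ge\zeta-\zeta^2-\mathbf 1_{\{\zeta<-1/2\}}\log^+\frac1{|1+\zeta|},$$
and split the last logarithm at the level $3\log n$. This gives
$$\mathbb E\log|1+\zeta|\ge-C(|\theta_j|+n^{-1/2})\|p\|-C\|p\|^2\log n-Cn^{-2}.$$
By (LLN) and Proposition 4.2, the long-run average of $\log|1+\zeta|$ is at least $-Cn^{-5/4}$. ∎

Thus, on this problem, every window with $2m\le n-3$ gives the Kaczmarz rate to leading order.

### 4.3. Extension to nearly low-rank data

Although the threshold in Theorem 3.4 ignores $\Sigma$, the scale $v_k^T\Sigma^{-1}v_k$ does not. The next result shows that the bounds on $\Sigma$ in Theorem 4.3 cannot be dropped. It also covers the critical case $2m=n$.

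**Theorem 4.5.** *Consider least squares.*

1. *If $2m\ge n$, then $k^{-1}\log\|e_k\|\to\infty$ a.s.*
2. *For each $n$ there is $\tau_n>0$ such that, if $2m<n$ and $\lambda_{2m+1}\le\tau_n\lambda_1$, then $\liminf_k k^{-1}\log\|e_k\|\ge1$ a.s.*

*Proof.* Scaling $\Sigma$ does not change the iterates, so let $\lambda_1=1$. Here $C$ depends only on $n$. Write $\|x\|_\Sigma^2=x^T\Sigma x$ and $a_i=|a_i|\hat a_i$. The radius $|a_i|\sim\chi_n$ is independent of $\hat a_i$.

By (2.3),
$$e_{k+1}=y+|a_k|^2(\hat a_k^Te_k)(\hat a_k^Tv_{k-m})\,p_{k-m},$$
where $y$ does not depend on $|a_k|$. Given $\mathcal F_{k-1}$, the variables $|a_k|^2$, $\hat a_k^Te_k/\|e_k\|_\Sigma$ and $\hat a_k^Tv_{k-m}/\|v_{k-m}\|_\Sigma$ have densities at most $C$. Hence
$$\log\frac{\|e_{k+1}\|_\Sigma}{\|e_k\|_\Sigma}\ge\log\big(\|v_{k-m}\|_\Sigma\|p_{k-m}\|_\Sigma\big)-\Delta_k, \tag{4.3}$$
with $\Delta_k\ge0$ and $\mathbb P(\Delta_k>t\mid\mathcal F_{k-1})\le Ce^{-t/3}$.

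Next fix $N$, and condition on $\mathcal F_{k-N}$ and on $\hat a_i$ for $k-N<i\le k$. For these indices, $t_{ik}=\hat t_i/|a_i|$ with $\hat t_i$ fixed. Moreover,
$$p_k=y'+\sum_i y_i\,|a_i|^{-2},\qquad y_i=\hat t_i\hat a_i/\|\hat a_i\|^2,$$
with $y'$ fixed. Since $\|\hat a_i\|^2\le\|\hat a_i\|_\Sigma|\hat a_i|=\|\hat a_i\|_\Sigma$, we have $\sum\|y_i\|_\Sigma^2\ge S:=\sum\hat t_i^2$.

We use the following result from [13]. If independent real variables have densities at most $K$, then any linear combination of them with a unit coefficient vector has density at most $\sqrt2K$. Applied to a suitable coordinate of $\Sigma^{1/2}p_k$, it gives $\mathbb P(\|p_k\|_\Sigma\le t\sqrt S)\le Ct$. Also $\mathbb E\Gamma_{k-N,k}=S/(n-2)$. Therefore
$$\log\|p_k\|_\Sigma\ge\tfrac12\log\Gamma_{k-N,k}-\Delta_k', \tag{4.4}$$
with $\Delta_k'\ge0$ and $\mathbb P(\Delta_k'>t\mid\mathcal F_{k-N})\le Ce^{-t/2}$.

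Combining (4.3), (4.4) and (LLN), we find for every $N$ that
$$\liminf_k\frac{\log\|e_k\|}k\ge\liminf_k\frac1k\sum_{i<k}\Big(\log\|v_i\|_\Sigma+\tfrac12\log\Gamma_{i-N,i}\Big)-C, \tag{4.5}$$
where finitely many initial terms are omitted. The bound $\Gamma_{i-N,i}\ge h_i^{-2}\ge|a_i|^{-2}$ gives $\log\Gamma_{i-N,i}$ a uniform exponential lower tail.

Suppose $2m\ge n$ and fix $M>0$. By Theorem 3.4, for large $N$ the variable $\min\{\log\Gamma_{i-N,i},M\}$ has conditional mean at least $M/2$ given $\mathcal F_{i-N}$. Since $\|v_i\|_\Sigma^2\ge\lambda_n$ and $M$ is arbitrary, (LLN) proves Property (1).

Suppose $2m<n$. By Theorem 3.4, for large $N$ the variable $\min\{\log(\Gamma_{i-N,i}/|v_i|^2),0\}$ has conditional mean at least $-C$. So (4.5) remains true with $\log|v_i|$ in place of $\frac12\log\Gamma_{i-N,i}$. Property (2) now follows from Lemma B.1 in Appendix B. ∎

## 5. Concluding remarks

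With rank-one Gaussian samples, the window of nlTGCR forgets its past exactly when it spans less than half of the space. Proposition 2.1 also suggests a remedy for these models. If the oldest pair is discarded after the step rather than before it, the iterates are exactly those of the memoryless method, although the stored directions can still grow.

Several cases remain open. We have not proved convergence in small dimensions, or for $n-2m\in\{1,2\}$ in Theorem 4.4. For general losses and covariances, the iterates are undecided when $(1-\varepsilon)n<2m\le n$, except as covered by Theorem 4.5. The constant $\tau_n$ is not quantified. Larger mini-batches and non-Gaussian data lie outside the analysis, and no numerical experiments are reported.

## Appendix A: Size of the induced approximate inverse

**Lemma A.1.** *If $2m\le(1-\varepsilon)n$ and $n\ge n_0$, then $\overline{\|p\|^2}\le Cn^{-2}\log^4n$ a.s.*

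*Proof.* Let $G_k=P_kV_k^T$. Fix $j_0\ge m-1$, and for $k\ge j_0$ define
$$M_k^2=\sup\big\{\mathbb E[\|G_ku\|^2\mid\mathcal G_{j_0}]:\ u\in\mathcal L_k,\ |u|=1\big\}.$$
Take $j_0\le j<k\le j+m$ and such a vector $u$. Starting from $u_k=u$, write $u_i=u_{i-1}+\omega_iq_i$ with $u_{i-1}\in\mathcal L_{i-1}$. These quantities depend only on the frames, and $|u_j|^2+\|\omega\|^2=1$.

The matrix $G_{i-1}+p_iv_i^T$ agrees with $G_{i-1}$ on $\mathcal L_{i-1}$ and with $G_i$ on $\mathcal L_i$. It maps $a_i$ to $a_i/c_i$. Therefore
$$G_ku=G_ju_j-\sum_{i=j+1}^k\omega_i\frac{G_{i-1}g_i}{\rho_i}+\sum_{i=j+1}^k\omega_i\frac{a_i}{c_i\rho_i}. \tag{A.1}$$
By Proposition 3.1, the vectors $G_{i-1}g_i/\rho_i$ are martingale differences for the filtration $\mathcal G_i$. Their mean squares are at most $\frac m{\nu-2}M_{i-1}^2\le(1-\varepsilon)M_{i-1}^2$.

Since $c_i\ge c\rho_i^2$, the last sum in (A.1) has root mean square at most $B_j$, where
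$$B_j^2=C\,\mathbb E\Big[\|[a_{j+1},\dots,a_{j+m}]\|^2\max_{j<i\le j+m}\rho_i^{-6}\ \Big|\ \mathcal G_j\Big].$$
This is a function of $V_j$ and $Q=[q_{j+1},\dots,q_{j+m}]$. Standard Gaussian estimates give $\mathbb E[B_j^2\mid\mathcal F_j]\le Cn\cdot n^{-3}$.

With $M=\max_{j\le i\le j+m}M_i$, we obtain
$$\mathbb E[\|G_ku\|^2\mid\mathcal G_{j_0}]^{1/2}\le\Big((1-\|\omega\|^2)M_j^2+(1-\varepsilon)\|\omega\|^2M^2\Big)^{1/2}+B_j. \tag{A.2}$$
Hence $M\le\max\{M_j,\sqrt{1-\varepsilon}\,M\}+B_j$, and so $M\le M_j+2B_j/\varepsilon$.

For $k=j+m$, the coefficients $\omega$ cannot be small. Indeed, $v_i^Tu_{i-1}=0$ implies $v_i^Tu=\sum_{l\ge i}(v_i^Tq_l)\omega_l$. So $V_k^Tu$ is the upper triangular part of $V_k^TQ$ applied to $\omega$. Taking the triangular part of an $m\times m$ matrix increases its norm by a factor of at most $C\log(m+1)$ [14]. Since $\|V_k^Tu\|=\|u\|\ge c$, we get
$$\|\omega\|\ge\kappa_j:=c/(\|Q\|\log n).$$
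Then (A.2) gives
$$M_{j+m}\le(1-\varepsilon\kappa_j^2)^{1/2}M_j+CB_j. \tag{A.3}$$

We claim that $\|Q\|\le C$ with probability at least $1/2$ given $\mathcal F_j$. For fixed $y$ with $|y|=1$, each $\langle y,\rho_iq_i\rangle$ is, given $\mathcal F_{i-1}$, a centered Gaussian with variance at most one. Hence
$$\mathbb E\exp\Big(\tfrac14\sum_i\langle y,\rho_iq_i\rangle^2\Big)\le2^{m/2}.$$
A union bound over a $\frac12$-net with at most $5^n$ points shows that the matrix with columns $\rho_iq_i$ has norm at most $C\sqrt n$, with probability at least $3/4$. Also $\min_i\rho_i\ge\sqrt n/2$ with probability at least $3/4$. This proves the claim.

Define $\tilde M_j$, for $j=j_0,j_0+m,\dots$, by equality in (A.3), with $\tilde M_{j_0}=M_{j_0}\le C\|P_{j_0}\|$. Then $\tilde M_j$ is $\mathcal F_j$-measurable and dominates $M_j$. Minkowski's inequality in $L^2$, conditionally on $\mathcal F_{j_0}$, gives
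$$\|\tilde M_{j+m}\|_{L^2}\le(1-c/\log^2n)\,\|\tilde M_j\|_{L^2}+C/n .$$
Since $p_k=G_kv_k$, there is a multiple $N$ of $m$ such that
$$\mathbb E\big[\|p_{j_0+N}\|^2\mid\mathcal F_{j_0}\big]\le\frac1{2m}\sum_{i=j_0-m+1}^{j_0}\|p_i\|^2+Cn^{-2}\log^4n .$$
Sum over $j_0$ and apply (LLN), which is allowed by Theorem 4.1(1). Moving the first term to the left-hand side proves the lemma. ∎

## Appendix B: Long-run behavior of the frames

**Lemma B.1.** *Let $2m<n$ and $\lambda_1=1$. The long-run averages of $\log\|v_k\|_\Sigma$ and $\log|v_k|$ converge a.s. to constants. The first is at least $-C(n)$. The second tends to $+\infty$ as $\lambda_{2m+1}\to0$, uniformly in the other eigenvalues.*

*Proof.* Let $D(V)=\det(V^T\Sigma^{-1}V)$. Given $V_{k-1}=V$, integrate the Gaussian density of $a_k=V\beta+hv$ over $\beta$ and $h$. This shows that the density of $v_k$ on the unit sphere of $\operatorname{Span}\{V\}^\perp$ is a constant times
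$$D(V)^{-1/2}\big(D([V,v])/D(V)\big)^{-\nu/2}.$$
If $V$ has density proportional to $D(V)^{-(\nu-1)/2}$ on the orthonormal frames, then $[V,v]$ has density proportional to $D([V,v])^{-\nu/2}$. The latter is symmetric in the columns, so this law of $V$ is stationary.

It is also ergodic. An invariant function satisfies $F(v_1,\dots,v_m)=F(v_2,\dots,v_{m+1})$ for almost every orthonormal frame. Fix $v_2,\dots,v_m$, so that $v_1\perp v_{m+1}$ range over a sphere of dimension at least two. Choose $v_{m+1}$ uniformly, and then choose $v_1,v_1'$ independently and uniformly, orthogonal to it. The law of $(v_1,v_1')$ is equivalent to the product measure, so $F$ does not depend on its first argument. Repeating the argument shows that $F$ is constant. The actual frame $V_{m-1}$ has a density, so the ergodic theorem applies to it.

In the stationary regime, given $\mathcal L_k^+$, the vector $v_k$ is uniform on the Euclidean unit sphere of $\mathcal L_k^+$. For either of our two norms, its mean logarithm is therefore within $C(n)$ of the logarithm of the maximum over that sphere. Since $\mathcal L_k^+$ contains $a_k$ and $\mathcal L_{k-1}$,
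$$\mathbb E\log\|v_k\|_\Sigma\ge\mathbb E\log\frac{\|a_k\|_\Sigma}{\|a_k\|}-C\ge-C,\qquad \mathbb E\log|v_k|\ge\frac1{2m}\mathbb E\log D(V_{k-1})-C .$$

It remains to bound $\mathbb E\log D$ from below. We may take $\Sigma$ diagonal, with decreasing entries. Let $H$ be an $n\times m$ standard Gaussian matrix. The span of $\Sigma^{1/2}H$ has density proportional to $D^{-n/2}$ [15]. Relative to this law, the stationary span has density $D^{(m+1)/2}/\mathcal Z$, where
$$\mathcal Z=\mathbb E\Big(\frac{\det H^TH}{\det H^T\Sigma H}\Big)^{(m+1)/2}=\frac{\mathbb E\det(H^T\Sigma H)^{-(m+1)/2}}{\mathbb E\det(H^TH)^{-(m+1)/2}} .$$
The second equality holds because $\det H^TH$ is independent of the span of $H$. The denominator is finite because $n>2m$. Nonnegativity of relative entropy gives $\mathbb E\log D\ge\frac2{m+1}\log\mathcal Z$ in the stationary regime.

Finally, let $H_1$ consist of the first $2m$ rows of $H$. Then $H^T\Sigma H\preceq H_1^TH_1+\lambda_{2m+1}H^TH$. The determinant of $H_1^TH_1$ is a product of independent variables $\chi^2_{2m},\dots,\chi^2_{m+1}$, and $\mathbb E(\chi^2_{m+1})^{-(m+1)/2}=\infty$. By monotone convergence, $\mathcal Z\to\infty$ uniformly as $\lambda_{2m+1}\to0$. ∎
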